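\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RR}{\mathrm{RR}_{\varepsilon}}
\newcommand{\alg}{\textnormal{\textsc{BitParity}}}

\title{Fairness without a Trusted Curator: Optimal Rates for Multi-class Demographic Parity from One Private Bit per Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

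\begin{document}
\maketitle

\begin{abstract}
Say, Denis and Pinot showed that a trusted curator holding $N$ unlabeled records from two groups can post-process a $K$-class classifier, under $(\eps,\delta)$-differential privacy, so that its unfairness exceeds a target level by $\mathcal{O}(\log N/\sqrt N)$. We prove that neither the curator nor the logarithm is needed. In our algorithm, \alg, each individual sends a single $\eps$-locally private bit. For $M$ groups of mass at least $\pi_{\min}$ and $\eps\le1$, the excess unfairness and the excess risk of the post-processing are both $\mathcal{O}\big(\sqrt{\log(KM)}/(\pi_{\min}\eps\sqrt N)\big)$, with an absolute constant and for every distribution. A lower bound shows that this unfairness rate is optimal in all five parameters among accurate sequentially interactive protocols. We also determine the price of giving up interaction. Once $K\gtrsim\log^2N$, the best non-interactive protocols converge at rate $(\log N)^{-2+o(1)}$.
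\end{abstract}

{\bf Keywords.} Demographic parity, Local differential privacy, Post-processing, Minimax rates.

\section{Introduction}

An institution that wants its classifier to treat groups alike must observe how the classifier behaves on each group. It therefore asks people for the very attributes on which they fear discrimination. A promise that the final model will leak little does not help a person who distrusts the institution itself. This paper asks how well a classifier can be corrected when nobody is allowed to see the records used for the correction.

\paragraph*{Fairness.} Demographic parity requires each label to be predicted equally often in all groups. It can be imposed after training, by shifting the scores of a model by amounts that depend on the class and the group. Unlabeled data suffice to calibrate these shifts. Without privacy, $N$ records bring the constraint violation down to order $1/\sqrt N$ \citep{denis,xian}. Recent extensions cover broader families of constraints \citep{chzhen,zhang}.

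\paragraph*{Privacy.} In central differential privacy \citep{dwork}, a curator stores the raw data and randomizes what is published. In local differential privacy \citep{warner,klnrs}, individuals randomize their own records before sending anything. The local guarantee implies the central one and is much harder to achieve. For some tasks it multiplies the sample size by an exponential factor, and the cost can depend on whether later questions may use earlier answers \citep{klnrs,dagan}.

\paragraph*{Combining Fairness \& Privacy.} Our starting point is the \textsc{DP2DP} algorithm of \citet{say}. It treats two groups and runs $N^2$ steps of noisy gradient descent on a smoothed dual objective, under central $(\eps,\delta)$-privacy. Their main result (Theorem~5.1 and Corollary~5.1 there) bounds the expected unfairness by $\rho+C_*\log N/\sqrt N$, where $\rho$ is the target level. The bound carries polynomial factors in the number of classes, and it comes with no control of the risk and no lower bound.

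\paragraph*{Our contributions.} We obtain a faster rate under a stronger form of privacy. Our algorithm makes one pass over the individuals and receives one $\eps$-locally private bit from each. This protects the features as well as the sensitive attribute. For $\eps\le1$, its output satisfies
\[
\E[\U(\hat g_\rho)]\le\rho+C\,\frac{\sqrt{\log(KM)}}{\pi_{\min}\,\eps\sqrt N},
\]
where $\U$ is the unfairness and $C$ is an absolute constant. Its excess risk for the given scores obeys an even smaller bound (Theorem~\ref{thm:fair}). We then show that every factor in this rate is necessary for an accurate sequential protocol (Theorem~\ref{thm:lower}). Finally, we show that the sequential structure is essential. If all questions are fixed in advance and $K\gtrsim\log^2N$, the minimax error is at least of order $1/\log^2N$, and this is attained up to powers of $\log\log N$ (Theorems~\ref{thm:nilower} and~\ref{thm:niupper}).

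\paragraph*{Closely Related Work.} \citet{jagielski} and \citet{mozannar} protect the sensitive attribute, in the central and the local model respectively, and leave the features exposed. \citet{ghoukasian} give a centrally private post-processing method for binary labels. The closest work after \citet{say} is that of \citet{xue}, who bound both unfairness and excess risk when the data are spread over servers that each release an $(\eps,\delta)$-private message. They treat two classes and two groups under smoothness assumptions, and locate a scalar threshold with a noisy binary tree. We know of no earlier rate for multi-class demographic parity under local privacy of the whole record.

Several of our tools are borrowed. Averaging best responses to exponentially weighted constraints is the scheme of \citet{agarwal}, and using one fresh sample per update is standard in online allocation \citep{agrawal}. Putting almost all the initial weight on one expert follows \citet{evendar}. The one-bit frequency estimator, and the rate $\sqrt{\log K/(N\eps^2)}$ for histograms, go back to \citet{bassily}. Their lower bound does not transfer directly, because a classifier may suppress the classes whose frequencies it cannot estimate. For non-interactive protocols, we combine the information bound of \citet{edmonds} with the pattern matrices of \citet{sherstov}. Moment matching was used by \citet{dagan} to show that interaction is needed for learning halfspaces. Our non-interactive upper bound uses polynomial approximation, as do \citet{thaler} and \citet{zheng}.

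\section{Background on Fairness \& Local Privacy}

Let $(X,S,Y)\sim\PP$ take values in $\mathbb{R}^d\times[M]\times[K]$, with $K,M\ge2$. Write $\pi_s=\PP(S=s)>0$, $\pi_{\min}=\min_s\pi_s$ and $p_k(x,s)=\PP(Y=k\mid X=x,S=s)$. A classifier $g$ maps $(x,s)$ to a probability vector on $[K]$, from which the prediction is drawn. Its risk is $R(g)=1-\E\langle p(X,S),g(X,S)\rangle$.

\paragraph*{Demographic parity constraint.} Let $q_{s,k}(g)=\E[g_k(X,S)\mid S=s]$. The unfairness of $g$ is
\[
\U(g)=\max_{k\in[K]}\ \max_{s\ne s'}\ \big(q_{s,k}(g)-q_{s',k}(g)\big).
\]
For $M=2$ this is the measure used by \citet{say}.

\begin{definition}
For $\rho\in[0,1]$, a classifier is \emph{$\rho$-fair} if $\U(g)\le\rho$. The infimum of $R$ over $\rho$-fair classifiers is denoted by $R^*_\rho$.
\end{definition}

We are given scores $\bar p(x,s)$ in the probability simplex, which estimate $p(x,s)$. We define $\bar R$ and $\bar R^*_\rho$ as above, with $\bar p$ in place of $p$. Each of $N\ge2$ individuals holds an independent copy $(X_i,S_i)$ of $(X,S)$.

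\paragraph*{Local differential privacy.} A Markov kernel $\mathsf C$ is an \emph{$\eps$-private channel} if $\mathsf C(A\mid z)\le e^\eps\,\mathsf C(A\mid z')$ for all records $z,z'$ and all events $A$.

\begin{definition}
In a \emph{sequential} $\eps$-locally private protocol, the individuals speak once each, in order. Each passes their record through an $\eps$-private channel, which may depend on public randomness and on the earlier messages. The output is a function of the public randomness and the messages. The protocol is \emph{non-interactive} if the channels depend on the public randomness only.
\end{definition}

The only noise we use is randomized response. For $a\in\{-1,1\}$, the bit $\RR(a)$ equals $a$ with probability $e^\eps/(1+e^\eps)$, and $-a$ otherwise. Thus
\[
\E[c_\eps\RR(a)]=a,\qquad\text{where}\quad c_\eps=\frac{e^\eps+1}{e^\eps-1}\le1+\frac2\eps .
\]

\section{BitParity: Fairness from One Bit per Individual}

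We keep the two-phase pipeline of \citet{say} and replace its second phase.

\paragraph*{Phase 1.} The scores $\bar p$ come from a separate source, such as a public model or a privately trained one. We make no assumption on their quality and treat them as fixed.

\paragraph*{Phase 2.} Set
\begin{gather*}
T=\lfloor N/2\rfloor,\qquad L=\log(KM),\qquad\gamma=\sqrt{L/T},\qquad\kappa=(KM)^{-4},\\
\Gamma=c_\eps,\qquad B=K,\qquad\tau=\Gamma\gamma .
\end{gather*}

\textbf{i)} The first $T$ individuals provide estimates $\bar\pi_s$ of the group masses. These determine a scale, a step size and a slack:
\begin{equation}\label{eq:tuning}
\sigma=\frac{2\Gamma}{\min_s\bar\pi_s},\qquad\eta=\frac\gamma\sigma,\qquad\nu=9\sigma\gamma .
\end{equation}

\textbf{ii)} The next $T$ individuals are used to update Lagrange multipliers. There is one constraint for each triple $j=(k,s,s')$ with $s\neq s'$. A counter $Q_{t,j}$, with $Q_{0,j}=0$, accumulates its estimated violation. At time $t$, the multipliers and the score shifts are
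\begin{equation}\label{eq:lambda}
\lambda_{t,j}=\frac{B\kappa\,e^{\eta Q_{t-1,j}}}{1+\kappa\sum_{j'}e^{\eta Q_{t-1,j'}}},\qquad
\Lambda_{t,s,k}=\frac1{\bar\pi_s}\sum_{s'\ne s}\big(\lambda_{t,(k,s,s')}-\lambda_{t,(k,s',s)}\big).
\end{equation}
The current classifier $g_t$ predicts the label with the largest shifted score. One individual then reports a bit, which yields an unbiased estimate $Z_{t,s,k}$ of $\pi_sq_{s,k}(g_t)$ for all $(s,k)$ at once. The counters become
\begin{equation}\label{eq:update}
Q_{t,j}=Q_{t-1,j}+y_{t,j},\qquad y_{t,(k,s,s')}=\frac{Z_{t,s,k}}{\bar\pi_s}-\frac{Z_{t,s',k}}{\bar\pi_{s'}}-\rho-\nu .
\end{equation}
Each update takes $\mathcal{O}(KM^2)$ operations, and no parameter requires knowledge of $\PP$.

\begin{algorithm}[ht]
\caption{\alg}\label{algo}
\DontPrintSemicolon
\textbf{Input:} scores $\bar p$, target $\rho\in[0,1]$, privacy level $\eps>0$.\;
\textbf{i) Estimate the group masses}\;
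\For{$i\in[T]$}{
Publish fresh independent uniform signs $h^0_i(s)$, $s\in[M]$.\;
Individual $i$ sends $b^0_i=\RR(h^0_i(S_i))$.\;}
$\bar\pi_s\gets\min\big\{1,\max\{\tau,\frac{c_\eps}T\sum_ib^0_ih^0_i(s)\}\big\}$. Compute \eqref{eq:tuning}.\;
\textbf{ii) Update the multipliers}\;
\For{$t\in[T]$}{
Compute \eqref{eq:lambda}. Let $g_t$ predict the smallest maximizer $G_t(x,s)$ of $k\mapsto\bar p_k(x,s)-\Lambda_{t,s,k}$.\;
Publish $\Lambda_t$ and fresh independent uniform signs $h_t(s,k)$.\;
Individual $i=T+t$ sends $b_t=\RR\big(h_t(S_i,G_t(X_i,S_i))\big)$.\;
$Z_{t,s,k}\gets c_\eps b_th_t(s,k)$. Apply \eqref{eq:update}.\;}
\textbf{Output:} $\hat g_\rho=\frac1T\sum_{t=1}^Tg_t$, which predicts with $g_t$ for a uniform $t$.\;
\end{algorithm}

\section{Privacy guarantees}

\begin{theorem}\label{thm:privacy}
\alg{} is a sequential $\eps$-locally private protocol. Its whole transcript, and hence $\hat g_\rho$, is $(\eps,0)$-differentially private in the central sense.
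\end{theorem}

\begin{proof}
Given the signs and the earlier messages, each message is $\RR$ applied to a function of one record, so its channel is $\eps$-private. Given the signs, the probability of a sequence of messages is a product with one factor per individual. Replacing one record changes one factor, by a ratio of at most $e^\eps$.
\end{proof}

\paragraph*{Discussion.} The algorithm meets the $(\eps,\delta)$ requirement of \citet{say} for every $\delta\ge0$. If Phase~1 is $(\eps_1,\delta_1)$-private on a disjoint sample, then the pipeline is centrally $(\max\{\eps_1,\eps\},\delta_1)$-private. The individuals of Phase~2 are in addition protected against the party that runs the algorithm.

\section{Fairness guarantees}

Our main result controls unfairness and risk together. It is stated in terms of
\[
\psi_N=\frac{c_\eps}{\pi_{\min}}\sqrt{\frac{\log(KM)}{\lfloor N/2\rfloor}}\ \le\ \frac{6\sqrt{\log(KM)}}{\pi_{\min}\min\{\eps,1\}\sqrt N}.
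\]

\begin{theorem}\label{thm:fair}
For every distribution $\PP$, all scores $\bar p$, every $\rho\in[0,1]$ and every $\eps>0$, the output of \alg{} satisfies
\[
\E\big[(\U(\hat g_\rho)-\rho)_+\big]\le218\,\psi_N .
\]
If $\psi_N\le1/10$, then also
\[
\E[\bar R(\hat g_\rho)]\le\bar R^*_\rho+\frac{7\psi_N}{(KM)^2}.
\]
The expectations are over the $N$ records and the randomness of the protocol.
\end{theorem}

\begin{proof}[Proof sketch]
We follow the potential $\log(1+\kappa\sum_je^{\eta Q_{t,j}})$. Since $g_t$ is a best response to $\lambda_t$, the drift of the potential is controlled by $\bar R^*_\rho-\bar R(g_t)$. The usual analysis adds a noise term proportional to $B=K$. Here the slack $\nu$ cancels that term, together with the typical error of $\bar\pi$. The potential is nonnegative and starts near zero, which bounds the risk. It also dominates the largest counter, so the violation is $\mathcal{O}(\psi_N)$ plus $1/K$ times the accuracy gained by violating the constraints. That gain is at most $K/2$ times the violation. Appendix~\ref{app:fair} gives the full proof.
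\end{proof}

The next statement passes to the true risk and removes the randomization at prediction time. The second step uses the hashing idea of \citet{cotter}. Fix a countable measurable partition $\mathcal C$ of $\mathbb{R}^d$. Draw once and for all an independent uniform index $t(C)\in[T]$ for each cell $C$, and let $\hat g^{\det}_\rho$ agree with $g_{t(C)}$ on $C$.

\begin{corollary}\label{cor:fair}
Let $\omega=\max_s\sum_{C\in\mathcal C}\PP(X\in C\mid S=s)^2$. Then
\[
\E[\U(\hat g^{\det}_\rho)]\le\rho+218\,\psi_N+\sqrt{2\omega\log(2KM)} .
\]
If $\psi_N\le1/10$, then
\[
\E[R(\hat g^{\det}_\rho)]=\E[R(\hat g_\rho)]\le R^*_\rho+2\,\E\|\bar p(X,S)-p(X,S)\|_\infty+\frac{7\psi_N}{(KM)^2}.
\]
\end{corollary}

\paragraph*{Discussion.} Take $M=2$ and fix $\eps$. Theorem~\ref{thm:fair} then replaces the rate $\log N/\sqrt N$ of \citet{say} by $1/\sqrt N$, and the polynomial factors in $K$ by $\sqrt{\log K}$. It uses $N/2$ iterations instead of $N^2$, and it adds a risk bound. The latter matters because a constant classifier is perfectly fair and perfectly private. When $\eps\to0$, a trusted curator can do better than our factor $1/\eps$. The next section shows that a sequential local protocol cannot.

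The output of \textsc{DP2DP} is deterministic. If $X$ has no atoms, then $\omega\to0$ along grids of vanishing mesh, so a fine enough grid gives a deterministic classifier at our rate, with no extra privacy cost. For bounded densities, a mesh of $1/N$ gives $\omega=\mathcal{O}(1/N)$. With atoms, randomization can be unavoidable. Take two groups of equal mass and uniform binary labels, with $X$ constant in the first group and $X=Y$ in the second. Then every deterministic classifier with $\U<1/2$ has risk $R^*_0+1/4$.

\section{Optimality and the Role of Interaction}

Throughout this section, $\eps\in(0,1]$. Our lower bounds concern the target $\rho=0$. They hold even when the protocol receives the exact scores $\bar p=p$ and may use messages of any length. For $\pi_0\in(0,1/M]$, define
\[
\mathcal E^{\rm seq}=\inf\ \sup_{\PP:\,\pi_{\min}\ge\pi_0}\ \max\big\{\E[\U(\hat g)],\ \E[R(\hat g)]-R^*_0\big\},
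\]
where the infimum is over sequential $\eps$-locally private protocols that take $p$ as input. Define $\mathcal E^{\rm non}$ in the same way for non-interactive protocols.

\paragraph*{Sequential protocols.} Even a weak accuracy requirement forces the rate of Theorem~\ref{thm:fair}.

\begin{theorem}\label{thm:lower}
For every sequential $\eps$-locally private protocol, there is a distribution with $\pi_{\min}=\pi_0$ such that
\[
\E[R(\hat g)]-R^*_0>\frac{\pi_0}{800}\qquad\text{or}\qquad
\E[\U(\hat g)]>\frac1{500}\min\Big\{1,\frac{\sqrt{\log(KM)}}{\pi_0\,\eps\sqrt N}\Big\}.
\]
Consequently, whenever $N\ge\log(KM)/(\pi_0^4\eps^2)$, and up to absolute constants,
\[
\mathcal E^{\rm seq}\asymp\frac{\sqrt{\log(KM)}}{\pi_0\,\eps\sqrt N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We hide a set of slightly more frequent classes, and compare distributions that differ by one swap in this set. Suppose that a classifier is fair before the swap and predicts both swapped classes correctly. Its disparities after the swap then reveal which swap was made. There are at least $\max\{K,M\}-1$ candidates, so the transcript must carry information of order $\log(KM)$. See Appendix~\ref{app:lower}.
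\end{proof}

\paragraph*{Non-interactive protocols.} The question that \alg{} asks depends on the current shifts $\Lambda_t$. Without this feedback, no polynomial rate is possible uniformly in $K$.

\begin{theorem}\label{thm:nilower}
Let $M=2$, $\pi_0=1/2$, $N\eps^2\ge1$ and $r=\lceil6\log_2^2(41N\eps^2)\rceil$. If $K\ge4r+1$, then $\mathcal E^{\rm non}\ge1/(120\,r)$.
\end{theorem}

\begin{theorem}\label{thm:niupper}
There is an absolute constant $C$ with the following property. Let $r\ge2$ be an integer with $N\eps^2\ge\log(KM)\exp(C\sqrt r\log^2r)$. For every $\rho\in[0,1]$, some non-interactive $\eps$-locally private protocol with one-bit messages satisfies, for all $\PP$ and $\bar p$,
\[
\max\big\{\E[(\U(\hat g)-\rho)_+],\ \E[\bar R(\hat g)]-\bar R^*_\rho\big\}\le\frac{15}{r\,\pi_{\min}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
In the hard instance, the second group determines which $r$ classes are available. A fair and accurate classifier must know how many members of the first group suit none of them. This is a disjunction over $r$ unknown coordinates, whose approximate degree is of order $\sqrt r$. Conversely, at precision $1/r$ an individual has at most $r$ relevant classes. The event that one of them wins is approximated by a polynomial of degree $\mathcal{O}(\sqrt r\log r)$, whose monomials can be sampled before $\Lambda_t$ is known. See Appendices~\ref{app:lower} and~\ref{app:ni}.
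\end{proof}

\paragraph*{Discussion.} Take two balanced groups, a large $N\eps^2$, and $\log^2(N\eps^2)\lesssim K\le\exp(\sqrt{N\eps^2})$. Choosing the largest admissible $r$ in Theorem~\ref{thm:niupper} gives
\[
\frac1{\log^2(N\eps^2)}\ \lesssim\ \mathcal E^{\rm non}\ \lesssim\ \frac{(\log\log(N\eps^2))^4}{\log^2(N\eps^2)} .
\]
For $K\asymp\log^2N$ and $\eps=1$, interaction therefore lowers the minimax error from $(\log N)^{-2+o(1)}$ to $\sqrt{\log\log N/N}$.

\section{Perspectives}

Our results cover one round of interaction and arbitrarily many. The rates for a fixed number of rounds remain to be found. The lower bounds are proved for $\rho=0$ and $\eps\le1$, and the factor $\sqrt{\log(KM)}$ may be improvable when $\rho$ or $\eps$ is large. Finally, the best response uses $S$ at prediction time, so classifiers that are blind to $S$ need another argument.

\clearpage
\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

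\section*{ORGANIZATION OF THE APPENDIX}
Appendix~\ref{app:facts} states the outside results that we use, and Appendix~\ref{app:lemmas} proves three lemmas. Theorem~\ref{thm:fair} and Corollary~\ref{cor:fair} are proved in Appendix~\ref{app:fair}, the two lower bounds in Appendix~\ref{app:lower}, and Theorem~\ref{thm:niupper} in Appendix~\ref{app:ni}.

\section{STANDARD FACTS}\label{app:facts}

We use the inequalities of Hoeffding and Pinsker, the chain rule and the data processing inequality for the Kullback--Leibler divergence, and the following two results.

\begin{lemma}[Azuma--Hoeffding maximal inequality]\label{lem:max}
Let $H_1,\dots,H_J$ be sums of martingale differences. Suppose that the $t$-th term of each sum lies, given the past, in an interval of length at most $l_t$. Then $\E\max_j|H_j|\le\big(\frac12\log(2J)\sum_tl_t^2\big)^{1/2}$.
\end{lemma}

\begin{lemma}[\citealp{nisan}]\label{lem:ns}
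A real polynomial that approximates the indicator of one vertex of $\{-1,1\}^r$, with error less than $1/3$ at every vertex, has degree at least $\sqrt{r/6}$.
\end{lemma}

\section{TECHNICAL LEMMAS}\label{app:lemmas}

The first lemma bounds the accuracy that can be gained by violating the constraint.

\begin{lemma}\label{lem:repair}
Every classifier $g$ satisfies $\bar R^*_\rho\le\bar R(g)+\frac K2(\U(g)-\rho)_+$.
\end{lemma}

\begin{proof}
We may assume $\U(g)>\rho$. Let $\theta=1-\rho/\U(g)$, $q_s=(q_{s,k}(g))_k$ and $q'_s=(1-\theta)q_s+\theta q_1$. Then $\|q'_s-q'_{s'}\|_\infty\le\rho$ for all $s,s'$, and
\[
\tfrac12\|q_s-q'_s\|_1\le\tfrac12\theta K\,\U(g)=\tfrac K2(\U(g)-\rho).
\]
In group $s$, pass the prediction of $g$ through a maximal coupling of $q_s$ and $q'_s$. The resulting classifier is $\rho$-fair. It changes the prediction with probability at most $\frac K2(\U(g)-\rho)$, and all scores lie in $[0,1]$.
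\end{proof}

The second lemma concerns step i). We allow any $\Gamma\ge c_\eps$, for later use.

\begin{lemma}\label{lem:pi}
Suppose that $\Gamma\ge c_\eps$ and $\psi:=\tau/\pi_{\min}\le1$. Let $\xi=\max_s|\bar\pi_s-\pi_s|/\tau$. Then
\[
\sigma\gamma\le2\psi(1+\xi),\qquad\E[\xi^2]\le4,\qquad\E[(1+\xi)(\xi-4)_+]\le4M(KM)^{-8}.
\]
\end{lemma}

\begin{proof}
Let $\bar\pi_{\min}=\min_s\bar\pi_s\ge\tau$. We have $\pi_{\min}\le\bar\pi_{\min}+\tau\xi\le\bar\pi_{\min}(1+\xi)$ and $\sigma\gamma=2\tau/\bar\pi_{\min}$. This gives the first claim.

The variables $c_\eps b^0_ih^0_i(s)$, $i\in[T]$, are independent, bounded by $\Gamma$ in absolute value, and have mean $\pi_s$. Clipping to the interval $[\tau,1]$, which contains $\pi_s$, does not increase the error. Hoeffding's inequality therefore gives $\PP(\xi>x)\le2Me^{-Lx^2/2}$. Since $L\ge1$,
\begin{align*}
\E[\xi^2]&\le2+\int_2^\infty2Me^{-Lu/2}\,du=2+\frac4{KL}\le4,\\
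\E[(1+\xi)(\xi-4)_+]&\le\int_4^\infty2x\cdot2Me^{-Lx^2/2}\,dx\le4Me^{-8L}.\qedhere
\end{align*}
\end{proof}

The third lemma is a form of the contraction bounds of \citet{duchi} and \citet{edmonds}. We write $Pf$ for the mean of $f$ under $P$, and $P\mathsf C$ for the law of the output of $\mathsf C$ when its input has law $P$.

\begin{lemma}\label{lem:channel}
Let $\mathsf C$ be an $\eps$-private channel on a finite set $\mathcal Z$, with $\eps\le1$. There are a probability measure $\mathsf m$ and functions $f_o:\mathcal Z\to[-1,1]$, depending only on $\mathsf C$, such that all distributions $P,P'$ on $\mathcal Z$ satisfy
\[
\KL(P\mathsf C\,\|\,P'\mathsf C)\le9\eps^2\int(Pf_o-P'f_o)^2\,d\mathsf m(o).
\]
\end{lemma}

\begin{proof}
Fix $z_0$ and let $\mathsf m=\mathsf C(\cdot\mid z_0)$. Each $\mathsf C(\cdot\mid z)$ has a density $o\mapsto u_o(z)\in[e^{-\eps},e^\eps]$ with respect to $\mathsf m$. Put $f_o=(u_o-1)/(e^\eps-1)$. Bounding $\KL$ by the $\chi^2$ divergence gives
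\[
\KL(P\mathsf C\,\|\,P'\mathsf C)\le\int\frac{(Pu_o-P'u_o)^2}{P'u_o}\,d\mathsf m\le e^\eps(e^\eps-1)^2\int(Pf_o-P'f_o)^2\,d\mathsf m .
\]
Finally, $e^\eps(e^\eps-1)^2\le e(e-1)^2\eps^2\le9\eps^2$.
\end{proof}

\section{FAIRNESS PROOFS}\label{app:fair}

\subsection{Proof Outline}
We analyze the updates \eqref{eq:tuning}--\eqref{eq:update} for general $B$ and $\Gamma$, allowing approximate best responses and biased estimates. Theorem~\ref{thm:fair} follows from this analysis and Lemma~\ref{lem:repair}. The extra generality serves in Appendix~\ref{app:ni}. Let $\F_t$ be generated by the public randomness and the messages of step i) and of the first $t$ individuals of step ii).

\subsection{The Potential Argument}

\begin{proposition}\label{prop:main}
Let $B>0$, $\zeta\ge0$, $\Gamma\ge c_\eps$ and $\tau=\Gamma\gamma$, and assume $\psi:=\tau/\pi_{\min}\le1/10$. Run step i), and then the updates \eqref{eq:lambda} and \eqref{eq:update}, under the following conditions.
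\begin{enumerate}
\item[(a)] The classifier $g_t$ is $\F_{t-1}$-measurable. At every $(x,s)$, its label maximizes $\bar p_k(x,s)-\Lambda_{t,s,k}$ up to an additive $\zeta$.
\item[(b)] The array $Z_t$ is $\F_t$-measurable, $|Z_{t,s,k}|\le\Gamma$, and $|\E[Z_{t,s,k}\mid\F_{t-1}]-\pi_sq_{s,k}(g_t)|\le\tau$.
\end{enumerate}
Let $\hat g=\frac1T\sum_tg_t$ and $\Delta=\E[\bar R(\hat g)]-\bar R^*_\rho$. Then
\[
\Delta\le\zeta+\frac{7B\psi}{K^3M^2},\qquad\E[(\U(\hat g)-\rho)_+]\le109\,\psi+\frac{\zeta-\Delta}B .
\]
\end{proposition}

\begin{proof}
\emph{Preliminary bounds.} We have $\gamma\le\tau\le1/20$ and $\sigma\ge2$. Hence $\rho+\nu\le\sigma$, so $|y_{t,j}|\le2\sigma$ and $|\eta y_{t,j}|\le1$. We also have $1/(\eta T)=\sigma\gamma/L$. The number of constraints is $J\le KM^2$. For $j=(k,s,s')$, set
\[
A_j(g)=q_{s,k}(g)-q_{s',k}(g),\qquad\bar A_j(g)=\frac{\pi_s}{\bar\pi_s}q_{s,k}(g)-\frac{\pi_{s'}}{\bar\pi_{s'}}q_{s',k}(g).
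\]
Let $\xi$ be as in Lemma~\ref{lem:pi}. Since $\sigma\gamma=2\tau/\min_s\bar\pi_s$, the definition of $\xi$ and condition (b) give
\begin{equation}\label{eq:bias}
|\bar A_j(g)-A_j(g)|\le\sigma\gamma\xi,\qquad
\big|\E[y_{t,j}\mid\F_{t-1}]-(\bar A_j(g_t)-\rho-\nu)\big|\le\sigma\gamma .
\end{equation}

\emph{Best response.} By \eqref{eq:lambda}, every fixed classifier $g$ satisfies
\[
\bar R(g)+\sum_j\lambda_{t,j}\bar A_j(g)=1-\E_{X,S}\sum_kg_k(X,S)\big(\bar p_k(X,S)-\Lambda_{t,S,k}\big).
\]
By (a), $g_t$ minimizes this expression up to $\zeta$. A $\rho$-fair $g$ has $\bar A_j(g)\le\rho+\sigma\gamma\xi$ for all $j$. Taking the infimum over such $g$ yields
\begin{equation}\label{eq:br}
\sum_j\lambda_{t,j}\big(\bar A_j(g_t)-\rho-\sigma\gamma\xi\big)\le\bar R^*_\rho-\bar R(g_t)+\zeta .
\end{equation}

\emph{Drift.} Let $W_t=1+\kappa\sum_je^{\eta Q_{t,j}}$. We use $\log(1+u)\le u$, then $e^u-1\le u+u^2$ for $|u|\le1$, and finally $\eta y_{t,j}^2\le4\sigma\gamma$. This gives
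\[
\log\frac{W_t}{W_{t-1}}=\log\Big(1+\sum_j\frac{\lambda_{t,j}}B(e^{\eta y_{t,j}}-1)\Big)\le\frac\eta B\sum_j\lambda_{t,j}(y_{t,j}+4\sigma\gamma).
\]
By \eqref{eq:bias} and $\nu=9\sigma\gamma$, the conditional mean of $y_{t,j}+4\sigma\gamma$ is at most $\bar A_j(g_t)-\rho-4\sigma\gamma$. With \eqref{eq:br} and $\sum_j\lambda_{t,j}\le B$, we obtain
\[
\E\Big[\log\frac{W_t}{W_{t-1}}\Bigm|\F_{t-1}\Big]\le\frac\eta B\big(\bar R^*_\rho-\bar R(g_t)+\zeta\big)+\eta\sigma\gamma(\xi-4)_+ .
\]
Put $\Xi=\log W_T/(\eta T)$. The step size $\eta$ is $\F_0$-measurable, $\log W_0\le\kappa J\le1/(K^3M^2)$, and $\bar R$ is affine. Summing over $t$ and applying Lemma~\ref{lem:pi}, we get
\begin{align}
\E[\Xi]&\le\frac{\zeta-\Delta}B+\E\Big[\sigma\gamma\Big(\frac1{K^3M^2}+(\xi-4)_+\Big)\Big]\notag\\
&\le\frac{\zeta-\Delta}B+2\psi\Big(\frac3{K^3M^2}+\frac{4M}{(KM)^8}\Big)\le\frac{\zeta-\Delta}B+\frac{7\psi}{K^3M^2}.\label{eq:Xi}
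\end{align}
Since $\Xi\ge0$, the bound on $\Delta$ follows.

\emph{Unfairness.} From $W_T\ge\kappa e^{\eta Q_{T,j}}$ and $\log(1/\kappa)=4L$, we get $Q_{T,j}/T\le\Xi+4\sigma\gamma$. Let
\[
H=\max_j\Big|\frac1T\sum_t\big(y_{t,j}-\E[y_{t,j}\mid\F_{t-1}]\big)\Big|.
\]
By \eqref{eq:bias} and the linearity of $A_j$, we also have $Q_{T,j}/T\ge A_j(\hat g)-\rho-\sigma\gamma(10+\xi)-H$. Maximizing over $j$ gives
\[
(\U(\hat g)-\rho)_+\le\Xi+\sigma\gamma(14+\xi)+H .
\]
Given $\F_0$, each $y_{t,j}$ lies in a fixed interval of length $2\sigma$. Since $2J\le(KM)^2$, Lemma~\ref{lem:max} gives $\E[H\mid\F_0]\le2\sigma\gamma$. By Lemma~\ref{lem:pi},
\[
\E[\sigma\gamma(16+\xi)]\le2\psi\,\E[16+17\xi+\xi^2]\le108\,\psi .
\]
We conclude with \eqref{eq:Xi} and $7/(K^3M^2)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fair}}
If $\psi_N>1/10$, the unfairness bound is trivial. Otherwise we apply Proposition~\ref{prop:main} with $\Gamma=c_\eps$, $B=K$ and $\zeta=0$, so that $\psi=\psi_N$. Condition (a) holds by construction. The signs $h_t$ are independent and centered, so for $i=T+t$,
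\[
\E[Z_{t,s,k}\mid\F_{t-1},X_i,S_i]=\ind\{S_i=s,\ G_t(X_i,S_i)=k\}.
\]
The record $(X_i,S_i)$ is independent of $\F_{t-1}$, so (b) holds with no bias.

The first conclusion of the proposition is the risk bound. Let $v=\E[(\U(\hat g_\rho)-\rho)_+]\le1$. Lemma~\ref{lem:repair} gives $-\Delta\le Kv/2$. The second conclusion then gives $v\le109\psi_N+v/2$. \qed

\subsection{Proof of Corollary~\ref{cor:fair}}
Condition on $g_1,\dots,g_T$. Each $q_{s,k}(\hat g^{\det}_\rho)$ is a sum of independent terms, one per cell, and has mean $q_{s,k}(\hat g_\rho)$. The term of cell $C$ lies in $[0,\PP(X\in C\mid S=s)]$. By Lemma~\ref{lem:max}, the largest of the $KM$ deviations has mean at most $\sqrt{\omega\log(2KM)/2}$. The unfairness grows by at most twice this deviation.

The two expected risks are equal by linearity. Every $g$ satisfies $|R(g)-\bar R(g)|\le\E\|\bar p-p\|_\infty$, and so does $|R^*_\rho-\bar R^*_\rho|$. Theorem~\ref{thm:fair} completes the proof. \qed

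\section{LOWER BOUND PROOFS}\label{app:lower}

Both constructions use a finite feature set, which we embed in $\mathbb{R}^d$. In each, all the distributions share one function $p$, so knowing $p$ does not help to tell them apart.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Let $(K',M')=(K,1)$ if $K\ge M$, and $(K',M')=(2,M-1)$ otherwise. Set
\[
\alpha=\min\Big\{\frac12,\frac{\sqrt L}{5\pi_0\eps\sqrt N}\Big\},\qquad m=\min\big\{\lfloor K'/2\rfloor,\lfloor1/(2\alpha)\rfloor\big\}\ge1 .
\]
For an $m$-subset $A$ of $[K']$, define a distribution on $[K']$ by
\[
\mu_A(k)=\frac{1-m\alpha}{K'}+\alpha\,\ind\{k\in A\}.
\]
It is constant on $A$ and on $A^c=[K']\setminus A$. The choice of $m$ gives
\begin{equation}\label{eq:mass}
\mu_A(A)\ge\max\Big\{\frac m{K'},m\alpha\Big\}\ge\frac14,\qquad\mu_A(A^c)=(1-m\alpha)\Big(1-\frac m{K'}\Big)\ge\frac14 .
\end{equation}

For a tuple $V=(V_1,\dots,V_{M'})$ of $m$-subsets, define $P_V$ as follows. Groups $1,\dots,M-1$ have mass $\pi_0$ each, and group $M$ has the rest. In a group $s\le M'$, the feature has law $\frac12\delta_0+\frac12\mu_{V_s}$. In the other groups, $X=0$. If $X\ge1$ then $Y=X$, and if $X=0$ then $Y$ is uniform on $[K]$.

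Any classifier that predicts $X$ when $X\ge1$ minimizes the unconstrained risk. Its predictions at $X=0$ can be chosen so that all groups have the same law of predictions, namely $\mu_{V_1}$ if $K\ge M$ and the uniform law on $\{1,2\}$ otherwise. Hence, under $P_V$,
\begin{equation}\label{eq:excess}
R(g)-R^*_0=\frac{\pi_0}2\sum_{s\le M'}\sum_{k\le K'}\mu_{V_s}(k)\big(1-g_k(k,s)\big).
\end{equation}
Suppose, for a contradiction, that $\E[R(\hat g)]-R^*_0\le\pi_0/800$ and $\E[\U(\hat g)]\le\alpha/100$ under every $P_V$.

\emph{Two experiments.} Draw $V$ uniformly. Then draw $s\in[M']$, $a\in V_s$ and $b\in V_s^c$ uniformly, and obtain $V'$ by replacing $a$ with $b$ in $V_s$. The pair $(V,V')$ is a uniform oriented edge of a regular graph of degree
\[
D=M'm(K'-m)\ge\max\{K,M\}-1\ge\tfrac12\sqrt{KM}.
\]
Let $\mathsf P$ be the joint law of $(V,V')$ and the transcript when the records come from $P_V$. Let $\mathsf Q$ be this law when they come from $P_{V'}$.

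The two laws of $(X,S)$ are at $\ell_1$ distance $\pi_0\alpha$. We apply Lemma~\ref{lem:channel} to each message, given the public randomness and the earlier messages. The chain rule yields
\begin{equation}\label{eq:klup}
\KL(\mathsf P\|\mathsf Q)\le9N\eps^2\pi_0^2\alpha^2\le0.36\,L .
\end{equation}
Write $\U_V$ for the unfairness under $P_V$, and consider the event
\[
E=\big\{\U_V(\hat g)\le\alpha/10,\quad\hat g_a(a,s)\ge0.9,\quad\hat g_b(b,s)\ge0.9\big\}.
\]

\emph{The event is likely under $\mathsf P$.} By Markov's inequality, its first condition fails with probability at most $1/10$. Given $V$, the triple $(s,a,b)$ is independent of $\hat g$. By \eqref{eq:mass} and \eqref{eq:excess}, one of the other two conditions fails with probability at most
\[
4\,\E\big[\mu_{V_s}\{k:\hat g_k(k,s)<0.9\}\big]\le\frac{80}{\pi_0}\,\E[R(\hat g)-R^*_0]\le\frac1{10}.
\]
Thus $\mathsf P(E)\ge4/5$.

\emph{The event is unlikely under $\mathsf Q$.} Consider the array $(q_{u,k}(\hat g)-q_{M,k}(\hat g))_{u\le M',\,k\le K}$. On $E$, its entries under $P_V$ are at most $0.1\alpha$ in absolute value. Passing to $P_{V'}$ adds the vector $\frac\alpha2(\hat g(b,s)-\hat g(a,s))$ to row $s$ and leaves the other rows unchanged. On $E$, the array under $P_{V'}$ therefore has
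\begin{itemize}
\item entry $(s,b)$ at least $0.3\alpha$,
\item entry $(s,a)$ at most $-0.3\alpha$,
\item all other entries at most $0.15\alpha$ in absolute value.
\end{itemize}
This array is a function of $(V',\hat g)$. So, given $(V',\hat g)$, at most one neighbor $V$ of $V'$ realizes $E$, and none does unless $\U_{V'}(\hat g)\ge0.3\alpha$. Under $\mathsf Q$, the conditional law of $V$ is uniform over the $D$ neighbors. By Markov's inequality, $\mathsf Q(E)\le1/(30D)$.

\emph{Conclusion.} By data processing,
\[
\KL(\mathsf P\|\mathsf Q)\ge\mathsf P(E)\log\frac1{\mathsf Q(E)}-\log2\ge\frac45\log\big(15\sqrt{KM}\big)-\log2>0.4\,L .
\]
This contradicts \eqref{eq:klup} and proves the first claim. If $N\ge L/(\pi_0^4\eps^2)$, then $\sqrt L/(\pi_0\eps\sqrt N)\le\pi_0$, so either alternative gives the lower bound on $\mathcal E^{\rm seq}$. The upper bound is Theorem~\ref{thm:fair}, since an error bound of order $\psi_N$ is trivial when $\psi_N>1/10$. \qed

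\subsection{Proof of Theorem~\ref{thm:nilower}}

Let $n_0=\sqrt{r/6}$, so that $2^{n_0}\ge41N\eps^2$. Let $\theta=1/(4r+1)$ and $y_0=(-1,\dots,-1)$. We write $y^I=\prod_{i\in I}y_i$.

\emph{Two laws with matching moments.} By Lemma~\ref{lem:ns}, the indicator of $y_0$ is at sup-norm distance at least $1/3$ from the polynomials of degree less than $n_0$. By duality, some $\phi:\{-1,1\}^r\to\mathbb{R}$ with $\|\phi\|_1=1$ is orthogonal to these polynomials and satisfies $\phi(y_0)\ge1/3$. As $\phi$ is orthogonal to constants, $\phi=(\varphi_+-\varphi_-)/2$ for two probability distributions $\varphi_\pm$. Average both over all permutations of the coordinates, and let $m_\pm=\varphi_\pm(y_0)$. The laws $\varphi_\pm$ are now exchangeable, and
\begin{equation}\label{eq:moments}
m_+-m_-\ge\tfrac23,\qquad\beta_I:=\tfrac12\big(\E_{\varphi_+}y^I-\E_{\varphi_-}y^I\big)=0\quad\text{for }|I|<n_0 .
\end{equation}
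Also, $|\beta_I|\le1$ for all $I$.

\emph{Construction.} We use a class $0$ and $4r$ classes $(i,c,w)\in[r]\times\{1,2\}\times\{-1,1\}$. Any remaining class has probability zero. The scores are as follows.
\begin{itemize}
\item A feature of group $1$ is an array $x\in\{-1,1\}^{r\times2}$. Each of the $2r$ classes $(i,c,x_{i,c})$ has probability $2\theta$, and class $0$ has probability $\theta$.
\item A feature of group $2$ is one of the $4r$ nonzero classes. That class and class $0$ each have probability $1/2$.
\end{itemize}
The hidden parameter is $v=(c_i,w_i)_{i\in[r]}$. Let $V=\{(i,c_i,w_i):i\in[r]\}$, and let $O$ be the set of the other $3r$ triples. Under $P_{v,\pm}$, both groups have mass $1/2$. In group $2$, the feature is uniform on $V$. In group $1$, the vector $y=(w_ix_{i,c_i})_{i\in[r]}$ has law $\varphi_\pm$, and the other $r$ entries of $x$ are uniform signs, independent of each other and of $y$.

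\emph{A good classifier estimates $m_\pm$.} Fix $v$ and a sign, and write $m=m_\pm$. Define $g^\circ$ as follows. In group $1$, it predicts $(i,c_i,w_i)$ for a uniform $i$ with $y_i=1$, and it predicts $0$ if $y=y_0$. In group $2$, it predicts $0$ with probability $m$, and the feature otherwise. By exchangeability, both groups receive class $0$ with probability $m$ and each class of $V$ with probability $(1-m)/r$. So $g^\circ$ is $0$-fair. Its accuracies in the two groups are $\theta(2-m)$ and $1/2$.

Now let $g$ be any classifier, let $\hat Y$ be its prediction, and put $o_s=\sum_{k\in O}q_{s,k}(g)$. Its accuracy in group $2$ is at most $(1-o_2)/2$. In group $1$, all classes of $V$ have score zero when $y=y_0$. Checking the four cases shows that the score of $\hat Y$ is at most
\[
\theta\big(2-\ind\{y=y_0\}\big)-\theta\big|\ind\{\hat Y=0\}-\ind\{y=y_0\}\big|+2\theta\,\ind\{\hat Y\in O\}.
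\]
The accuracy in group $1$ is thus at most $\theta(2-m)-\theta|q_{1,0}(g)-m|+2\theta o_1$. Since $R^*_0\le R(g^\circ)$,
\[
2(R(g)-R^*_0)\ge\theta|q_{1,0}(g)-m|-2\theta o_1+o_2/2 .
\]
We have $o_1\le o_2+3r\,\U(g)$ and $|q_{1,0}(g)-q_{2,0}(g)|\le\U(g)$. Moreover, $2\theta\le1/2$ and $(6r+1)\theta\le2$. Therefore
\begin{equation}\label{eq:estimate}
\theta\,|q_{2,0}(g)-m|\le2(R(g)-R^*_0)+2\,\U(g).
\end{equation}

\emph{The messages do not reveal the sign.} Let $f$ be a function of the record with values in $[-1,1]$. Let $\hat f$ denote the Fourier coefficients of its restriction to group $1$. For $I\subseteq[r]$, put $I_c=\{(i,c_i):i\in I\}$. Group $2$ has the same law under both signs, and a character that involves an entry outside $[r]_c$ has mean zero. Hence
\[
P_{v,+}f-P_{v,-}f=\sum_{I\subseteq[r]}\hat f(I_c)\,w^I\beta_I .
\]
Let $v$ be uniform. The characters $w^I$ are orthonormal, and a given set $A$ of entries is contained in $[r]_c$ with probability at most $2^{-|A|}$. By \eqref{eq:moments} and Parseval's identity,
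\[
\E_v(P_{v,+}f-P_{v,-}f)^2=\E_c\sum_I\hat f(I_c)^2\beta_I^2\le\sum_{|A|\ge n_0}2^{-|A|}\hat f(A)^2\le2^{-n_0}.
\]

Given the public randomness, the messages of a non-interactive protocol are independent and their channels are fixed. By Lemma~\ref{lem:channel}, the divergence between the laws of the transcript under $P_{v,+}$ and $P_{v,-}$, averaged over $v$, is at most $9N\eps^22^{-n_0}\le9/41<2/9$. By Pinsker's inequality, there is a $v$ for which these laws are at total variation distance at most $1/3$.

\emph{Conclusion.} For this $v$, the quantity $q_{2,0}(\hat g)\in[0,1]$ is the same function of the transcript under both signs. Its two means therefore differ by at most $1/3$. Suppose that the expected unfairness and the expected excess risk are at most $e_0$ under both signs. By \eqref{eq:estimate}, these means lie within $4e_0/\theta$ of $m_+$ and $m_-$ respectively. Hence $2/3\le1/3+8e_0/\theta$, which gives $e_0\ge\theta/24\ge1/(120\,r)$. \qed

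\section{THE NON-INTERACTIVE PROTOCOL}\label{app:ni}

We prove Theorem~\ref{thm:niupper}. We may assume $r\pi_{\min}>15$, since the claim is otherwise trivial. We will apply Proposition~\ref{prop:main} with
\[
B=r,\qquad\tau=r^{-2},\qquad\Gamma=\tau/\gamma,\qquad\zeta=4/r .
\]
Step i) is already non-interactive. For step ii), we construct messages that do not depend on $\Lambda_t$. The server collects them all at once and then reads them one at a time.

\emph{Encoding a record.} Let $\tilde p_k=\lfloor r\bar p_k(x,s)\rfloor/r$. At most $r$ classes have $\tilde p_k>0$. List them as $k_1,\dots,k_r$, padding with copies of class $1$, and put $\ell_i=\tilde p_{k_i}$. The record is encoded by the word $z=(s,k_1,\ell_1,\dots,k_r,\ell_r)$.

\emph{The classifier $g_t$.} Fix $t$ and a group $s$. Round each $\Lambda_{t,s,k}$ toward zero to a multiple $\tilde\Lambda_k$ of $1/r$. Since $\sum_k|\Lambda_{t,s,k}|\le B/\tau=r^3$, the support $\mathcal H$ of $\tilde\Lambda$ has at most $r^4$ elements. Let $k_0$ be the smallest minimizer of $\tilde\Lambda$, and let $\ell_0=0$. For $0\le i\le r$, put $v_i=\ell_i-\tilde\Lambda_{k_i}$. In group $s$, the classifier $g_t$ predicts $k_i$ for the first index $i$ that maximizes $v_i$.

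This label maximizes $\tilde p_k-\tilde\Lambda_k$ over all classes. Indeed, $v_i\le\tilde p_{k_i}-\tilde\Lambda_{k_i}$ with equality for $i\ge1$, and every unlisted class $k$ has value $-\tilde\Lambda_k\le v_0$. The two roundings change each value by at most $2/r$ in total, so condition (a) holds.

\emph{Polynomial approximation.} We consider polynomials in the indicators $\ind\{z_u=a\}$, where $u$ is a position and $a$ is a letter. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative.

Say that $i'$ beats $i$ if $v_{i'}>v_i$, or if $v_{i'}=v_i$ and $i'<i$. This event involves at most two level letters and two class letters. A level takes $r+1$ values. A class letter matters only through the partition of $[K]$ into the singletons of $\mathcal H$ and the complement of $\mathcal H$. Writing the indicator of the complement as one minus the others, the indicators of these parts have total weight at most $2r^4+1$. So the indicator that $i'$ beats $i$ is a polynomial of degree at most $4$ and weight at most $((2r^4+1)(r+1))^2\le36r^{10}$. Let $N_i\in\{0,\dots,r\}$ be the number of indices that beat $i$. Exactly one index has $N_i=0$, namely the one used by $g_t$.

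Let $n=\lceil5\sqrt r\log_2r\rceil$, and let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. It is bounded by $1$ on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^n$. Moreover,
\[
\mathrm{Ch}_n(1+1/r)\ge\tfrac12(1+r^{-1/2})^n\ge\tfrac12\,2^{n/\sqrt r}\ge r^5/2 .
\]
Define
\[
F_{t,s,k}(z)=\ind\{z_1=s\}\sum_{i=0}^r\ind\{k_i=k\}\,\frac{\mathrm{Ch}_n\big(1+(1-N_i)/r\big)}{\mathrm{Ch}_n(1+1/r)} .
\]
The fraction equals $1$ if $N_i=0$, and is at most $2r^{-5}$ in absolute value otherwise. Hence $F_{t,s,k}(z)$ is within $2r^{-4}\le\tau$ of the indicator that the record belongs to group $s$ and receives label $k$ from $g_t$. It has degree at most $4n+2$ and weight at most $w_r=(r+1)(111r^{10})^n$.

Let $\mathcal I$ be the family of sets of at most $4n+2$ positions, so that $|\mathcal I|\le(2r+2)^{4n+2}$. A product of indicators at the same position is either zero or a single indicator. We can therefore write
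\[
F_{t,s,k}(z)=\sum_{I\in\mathcal I}\sum_ac^{t,s,k}_{I,a}\,\ind\{z_I=a\},\qquad\sum_{I,a}|c^{t,s,k}_{I,a}|\le w_r ,
\]
where $a$ ranges over the subwords on $I$. The coefficients are $\F_{t-1}$-measurable.

\emph{The messages.} For each $t$, the public randomness provides a uniform $I_t\in\mathcal I$ and independent uniform signs $h_t(I,a)$. Individual $T+t$, whose word is $z$, sends $b_t=\RR(h_t(I_t,z_{I_t}))$. This channel is $\eps$-private and does not depend on any other message. The server computes
\[
Z_{t,s,k}=c_\eps|\mathcal I|\,b_t\sum_{I,a}c^{t,s,k}_{I,a}\,h_t(I,a).
\]
By independence of the signs, $\E[Z_{t,s,k}\mid\F_{t-1},z]=F_{t,s,k}(z)$, so the bias is at most $\tau$. Furthermore,
\[
|Z_{t,s,k}|\le c_\eps|\mathcal I|\,w_r\le c_\eps\exp(C_0\sqrt r\log^2r)
\]
for an absolute constant $C_0$. Recall that $c_\eps\le3/\eps$ and $\Gamma=r^{-2}\sqrt{T/L}$. If $C$ is large enough, the assumption on $N$ gives $\Gamma\ge c_\eps\exp(C_0\sqrt r\log^2r)$. So $\Gamma\ge c_\eps$ and condition (b) holds.

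\emph{Conclusion.} Here $\psi=1/(r^2\pi_{\min})\le1/(15r)\le1/10$. Proposition~\ref{prop:main} and the trivial bound $-\Delta\le1$ give
\[
\Delta\le\frac4r+\frac7{32\,r\pi_{\min}},\qquad\E[(\U(\hat g)-\rho)_+]\le\frac{109}{15\,r}+\frac{1+4/r}r .
\]
Both right-hand sides are at most $15/(r\pi_{\min})$. \qed

\end{document}
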